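\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\problem}[1]{\textsf{#1}}

\title{Distributed Coverage Maximization with Strongly Sublinear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bateni, Esfandiari and Mirrokni approximate \problem{$k$-cover} on $n$ sets within $1-1/e-\eps$ in four MapReduce rounds, with $\tilde O(n)$ memory per machine. Later constant-round algorithms can use less memory when $k$ is small, but they still need $\Omega(k)$. We obtain the same ratio with $n^\delta$ memory per machine, for every constant $\delta>0$ and every $k$, and with near-linear total memory. For fixed $\eps$, our algorithm takes $O(1+\sqrt{\log(n/k)})$ MapReduce rounds. If the machines can read a distributed hash table, it takes $O(1)$ rounds.

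More generally, memory $s\le n$ gives $O(1+\sqrt{\log(n/\max\{k,s\})})$ MapReduce rounds, which is constant at $s=n$. The algorithm replaces the single global sketch by a small sketch for each set. The results extend to \problem{set cover with outliers} and to \problem{dominating set} problems.
\end{abstract}

\section{Introduction}
Summarization, influence maximization and feature selection all lead to instances of \problem{maximum $k$-cover} that occupy many machines. The greedy algorithm has ratio $1-1/e$, which is optimal unless $\mathsf P=\mathsf{NP}$~\cite{Feige}. Bateni, Esfandiari and Mirrokni~\cite{BEM} come within $\eps$ of this ratio in four rounds. They collect a sketch with $\tilde O(n/\eps^3)$ edges on one machine, where $n$ is the number of sets, and run greedy there.

The other fast algorithms we know of~\cite{BENW,LV,AK,BV} also build the solution on one machine. When not even $k$ words fit on a machine, the available method has been to simulate a parallel algorithm in polylogarithmically many rounds~\cite{CKT,BPT}. We give a much faster algorithm for this regime.

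\paragraph{Problem Formulation}
The input is a family $\mathcal F$ of $n$ subsets of a ground set $\mathcal E$ of $m\ge1$ elements, each of which lies in some set. It is given as a list of \emph{edges} $(S,v)$ with $v\in S$. We write $N$ for $n$ plus the number of edges. For $1\le k\le n$, \problem{$k$-cover} asks for at most $k$ sets with the largest union, whose size we denote by $\opt$. \problem{Set cover with $\lambda$ outliers} asks for few sets that cover $(1-\lambda)m$ elements. Its benchmark is the size $k^*$ of a smallest full cover.

\paragraph{MapReduce Model}
We use the standard massively parallel (MPC) formulation. The edges are spread arbitrarily over machines, and in each round a machine stores, sends and receives $O(s)$ words. Local computation takes polynomial time. A word holds an identifier or a real number, such as a random value. Throughout, $\delta\in(0,1)$ is a constant, $s\ge N^\delta$, and hidden constants may depend on $\delta$.

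We use one outside result: sorting and prefix sums on $\poly(N)$ words take $O(1)$ rounds and linear total memory~\cite{GSZ}. Hence so do summing values by key and fetching records by key, with total memory linear in the input and output.

\paragraph{Adaptive Model}
The paper~\cite{BEM} also considers random access to the data through a distributed hash table. The adaptive MPC (AMPC) model~\cite{AMPC} combines such a table with MapReduce. Everything written in one round becomes a read-only table for the next. In a round, a machine makes $O(s)$ reads and writes, and each read may depend on the previous ones.

\paragraph{Our Contributions}
Fix $\eps$. We approximate \problem{$k$-cover} within $1-1/e-\eps$ using $N^\delta$ memory per machine and $\tilde O(N)$ memory in total. This takes $O(1+\sqrt{\log(n/k)})$ MapReduce rounds (Section~\ref{sec:mr}) or $O(1)$ adaptive rounds (Section~\ref{sec:ampc}). After the element sampling used in~\cite{BEM}, the memory bound becomes $n^\delta$, however large $m$ is. To our knowledge, no algorithm with this much less memory and $o(\log n)$ rounds for all $k$ has been published in either model. Table~\ref{tab} compares the bounds.

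\begin{table}[t]
\caption{Algorithms for \problem{$k$-cover} with ratio $1-1/e-\eps$, for fixed $\eps$.}\label{tab}
\begin{center}
\begin{tabular}{llll}
\hline
Credit & Model & Rounds & Memory per machine\\
\hline
\cite{BEM} & MapReduce & $4$ & $\tilde O(n)$\\
\cite{BENW,LV} & MapReduce & $O(1)$ & $\tilde O(\sqrt{nk})$ whole sets\\
\cite{AK} & coordinator & $r$ & $\tilde O(kn^{O(1/r)}+m)$\\
\cite{BV} & MapReduce & $O(\frac nk\log\frac{2n}k)$ & $\tilde O(m)$, for $m\ge n$\\
\cite{BPT} & MapReduce & $\poly(\log N)$ & $O(N^\delta)$\\
\hline
Theorem~\ref{thm:mr} & MapReduce & $O(1+\sqrt{\log(n/k)})$ & $O(N^\delta)$\\
Theorem~\ref{thm:mr} & MapReduce & $O(1+\sqrt{\log(n/s)})$ & $O(s)$, for $N^\delta\le s\le n$\\
Theorem~\ref{thm:ampc} & adaptive & $O(1)$ & $O(N^\delta)$\\
\hline
\end{tabular}
\end{center}
\end{table}

The gain is in memory. Our round counts grow as $\eps$ shrinks, whereas the four rounds of~\cite{BEM} do not.

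The algorithm keeps a weight on each set and repeatedly multiplies it by a factor that depends on a sampled estimate of the set's marginal coverage. Weights change by at most a factor of three per step. So a set can tell, $j$ steps ahead, which part of the input may affect its estimate. This part is its sketch. If the sketch exceeds a limit of $2^{O(j)}$, the set skips the estimate and takes the largest possible increase.

This error is one-sided, so it never holds back a set of the optimum. We show that its total cost is also small. The analysis needs no union bound over sets, and so the size limits contain no factor of $\log n$. As a result, $R$ steps of a set can be evaluated with $2^{O(R)}$ adaptive reads.

\paragraph{Further Related Work}
The closest MapReduce result is that of Dhulipala, Dinitz, \L\k{a}cki and Mitrovi\'c~\cite{DDLM}. They approximate \problem{set cover} with sublinear memory in roughly $\log\Delta\sqrt{\log f}$ rounds, where $\Delta$ is the largest set size and $f$ the largest frequency. They also remark that it is unclear how to move the approach based on~\cite{BEM} to this regime. Their algorithm treats one size class of sets at a time, while ours treats all sizes together. Local computation algorithms for greedy \problem{set cover} use quasi-polynomially many queries~\cite{MRRS}. The sketch of~\cite{BEM} has been turned into a linear sketch of the same size~\cite{Ene}.

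Several of our tools come from earlier work. The concave relaxation is that of Dughmi, Roughgarden and Yan~\cite{DRY}. Stochastic gradient methods for coverage appear in~\cite{KLHK}, and our potential argument is of the usual multiplicative-weights kind~\cite{AHK}. Hashing the ground set down to about $\opt$ buckets follows Indyk and Vakilian~\cite{IV}. Oversampling slowly changing probabilities and then collecting neighborhoods by doubling~\cite{LW} is the method of Ghaffari and Uitto~\cite{GU}; it is applied to multiplicative updates in~\cite{LMRS}, and doubling is pipelined in~\cite{GGJ}. Limits that grow exponentially with the look-ahead are modeled on local algorithms for matching~\cite{KMNT} and especially for independent set~\cite{Gha}. What we add is a process for coverage that tolerates such limits, for arbitrary set sizes and frequencies, while losing only $\eps$ in the ratio.

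\paragraph{More Notation}
For $x\in\mathbb R_{\ge0}^{\mathcal F}$, let $|x|=\sum_Sx_S$ and $x(v)=\sum_{S\ni v}x_S$. Put
\[
\phi(z)=1-e^{-z},\qquad F(x)=\sum_{v\in\mathcal E}\phi(x(v)).
\]
Both functions are concave. The accuracy parameter is $\eta$, where $1/\eta\ge26$ is an integer. We set
\[
\Gamma=\frac{3n}{\eta k},\qquad \Lambda=\ln\Gamma,\qquad
T=\Big\lceil\frac{\Lambda}{\eta^2}\Big\rceil,\qquad
c_j=\frac{4\cdot162^j}{\eta^3},\qquad M=\frac{4T^2k}{\eta^4}.
\]

\section{Distributed Algorithms}\label{sec:mr}
The basic routine is a \emph{run} (Algorithm~\ref{alg:run}). Given a guess $V$ for $\opt$ and a price $p$ per set, it seeks a vector $x$ for which $F(x)-p|x|$ is large. A run first hashes the elements into buckets. Within the run, we identify each set with the buckets that it meets.

Step $t$ uses weights $x^t$, a random number $r^t_S$ for each set, and a random multiplicity $w^t_v$ for each bucket. We say that $S$ is \emph{drawn} in step $t$ if $r_S^t\le x_S^t$. For $0\le a\le t<T$, define
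\begin{align*}
P^t_a&=\{S: r^t_S\le 3^{t-a}x^a_S\},\qquad
Q^t_a=\{S: r^t_S\le 3^{a-t}x^a_S\},\\
O^t_a&=\{v: w^t_v\ge1\text{ and $v$ lies in no set of }Q^t_a\}.
\end{align*}
As seen from step $a$, the sets of $P^t_a$ may be drawn in step $t$, and those of $Q^t_a$ certainly will be. The buckets of $O^t_a$ are sampled and may remain uncovered.

The \emph{sketch} $H^t_a(S)$ consists of the buckets in $S\cap O^t_a$ and all edges from them to sets of $P^t_a$, labeled with the values $w^t$ and $r^t$. Its size $|H^t_a(S)|$ is the number of its buckets plus the number of its edges. We say that $S$ \emph{overflows} in step $t$ if $|H^t_a(S)|>c_{t-a}$ for some $a\le t$. A run is \emph{crowded} if $|P^t_a|>3^{t-a}M$ for some $a\le t<T$.

\begin{algorithm}[ht]
\caption{One run, with guess $V$ and price $p$}\label{alg:run}
\begin{enumerate}
\item Assign each element independently and uniformly to one of $B=V/\eta$ buckets.
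\item For all $S$, $v$ and $0\le t<T$, independently draw $r^t_S$ from the exponential distribution with mean $1$ and $w^t_v$ from the Poisson distribution with mean $1/p$. Set $x^0_S=k/n$.
\item For $t=0,\dots,T-1$ and every set $S$, let $X^t_S=\sum_{v\in S\cap O^t_t}w^t_v$ and
\[
g^t_S=\begin{cases}2/\eta&\text{if $S$ overflows in step $t$,}\\
\min\{X^t_S,2/\eta\}&\text{otherwise,}\end{cases}
\qquad
x^{t+1}_S=\min\Big\{\frac3\eta,\ x^t_S\,\frac{1+\eta g^t_S}{1+\eta}\Big\}.
\]
\item Return $\bar x=\frac1T\sum_{t<T}x^t$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:main} combines many runs and rounds the result. It outputs at most $K$ sets, and for \problem{$k$-cover} we take $K=k$.

\begin{algorithm}[ht]
\caption{Distributed algorithm for coverage, with output size $K$}\label{alg:main}
\begin{enumerate}
\item For each $V\in\{1,2,4,\dots\}$ below $2m$ and each $p\in\{i\eta V/k:1\le i\le1/\eta\}$, perform $\lceil4\eta^{-2}\ln(2N/\eta)\rceil$ independent runs, all in parallel. Discard the crowded runs.
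\item Let $\bar x_1,\bar x_2,\dots$ be the remaining outputs together with the zero vector. Find a probability vector $\alpha$ maximizing $\sum_i\alpha_iF(\bar x_i)$ subject to $\sum_i\alpha_i|\bar x_i|\le K$. Put $x=\sum_i\alpha_i\bar x_i$.
\item Make $K$ independent choices, each giving $S$ with probability $x_S/K$ and nothing with the remaining probability. Do this $\lceil2\eta^{-1}\ln(2N)\rceil$ times in parallel and return the best family.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:mr}
Let $\eps\in(0,1/2]$, $s\ge N^\delta$ and $\rho=\lceil n/\max\{k,s\}\rceil$. There is a MapReduce algorithm that finds a $(1-\frac1e-\eps)$-approximate solution to \problem{$k$-cover} with probability at least $1-1/N$, in
\[
O\Big(\eps^{-2}\big(\sqrt{\log\rho}+\log(1/\eps)\big)\Big)
\]
rounds. It uses $O(s)$ memory per machine and $N\cdot\poly(\eps^{-1}\log N)$ memory in total.
\end{theorem}

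We first analyze the quality of the solution (Lemmas~\ref{lem:nest}--\ref{lem:quality}) and then show how to execute many steps per round (Lemmas~\ref{lem:block} and~\ref{lem:balls}). The implementation reproduces the runs exactly, so the two parts do not interact.

\begin{lemma}\label{lem:nest}
For $a<t$ we have $Q^t_a\subseteq Q^t_{a+1}\subseteq P^t_{a+1}\subseteq P^t_a$ and $H^t_{a+1}(S)\subseteq H^t_a(S)$. The sketch $H^t_{a+1}(S)$ is determined by $H^t_a(S)$ and the weights $x^{a+1}_{S'}$ of the sets $S'$ appearing in it. The sketch $H^t_t(S)$ determines $X^t_S$.
\end{lemma}
\begin{proof}
The update rule gives $x^a_S/3\le x^{a+1}_S\le3x^a_S$, and the inclusions follow. For each of its buckets, $H^t_a(S)$ lists all sets of $P^t_a$ that contain the bucket. The labels and the new weights tell which of them lie in $P^t_{a+1}$ and which in $Q^t_{a+1}$. This determines $H^t_{a+1}(S)$. The last claim holds by definition.
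\end{proof}

Let $\Ex_t$ denote expectation conditioned on the bucket assignment and on the random values of all steps before $t$. This conditioning fixes $x^0,\dots,x^t$, and $r^t,w^t$ are independent of it. For a bucket $v$ and a set $U$ of buckets, write
\[
y^t_v=e^{-x^t(v)},\qquad y^t(U)=\sum_{v\in U}y^t_v,\qquad
D_t=\sum_vx^t(v)\,y^t_v .
\]
Thus $y^t_v$ is the probability that no drawn set contains $v$, and $\Ex_tX^t_S=y^t(S)/p$. The next lemma bounds the cost of overflows.

\begin{lemma}\label{lem:overflow}
For every $t<T$, we have $p\cdot\Ex_t\sum_Sx^t_Sg^t_S\le D_t+\eta V$.
\end{lemma}
\begin{proof}
Fix $a\le t$ and let $j=t-a$. For a bucket $v\in O^t_a$, let $Y_v$ be one plus the number of sets of $P^t_a$ containing $v$. For other buckets let $Y_v=0$. Then $|H^t_a(S)|=\sum_{v\in S}Y_v$.

Put $z=3^{-j}x^a(v)$. The probability that $v\in O^t_a$ is $(1-e^{-1/p})e^{-z}\le e^{-z}/p$. Given this event, a set $S'\ni v$ lies in $P^t_a$ with probability at most $3^jx^a_{S'}$, because the exponential distribution is memoryless. Hence $\Ex_tY_v\le(1+9^jz)e^{-z}/p$. Also $x^t(v)\le3^jx^a(v)=9^jz$. Since $z(1+z)\le e^z$ for $z\ge0$, we get $x^t(v)\,\Ex_tY_v\le81^j/p$. Summing over the buckets gives
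\[
\sum_Sx^t_S\,\Ex_t|H^t_a(S)|\le81^jB/p .
\]
By Markov's inequality and a sum over $j$,
\[
\Ex_t\sum_{S\text{ overflows in step }t}x^t_S
\le\sum_{j\ge0}\frac{81^jB}{p\,c_j}=\frac{\eta^2V}{2p}.
\]
Overflowing sets have $g^t_S=2/\eta$, so they contribute at most $\eta V/p$ to $\Ex_t\sum_Sx^t_Sg^t_S$. The other sets have $g^t_S\le X^t_S$, and $\sum_Sx^t_S\,\Ex_tX^t_S=D_t/p$.
\end{proof}

\begin{lemma}\label{lem:run}
Let $V\ge\opt$, $\eta V/k\le p\le V/k$ and $0<b\le1/(2\eta)$. With probability at least $\eta^2/4$, the run is not crowded and
\[
F(\bar x)-p|\bar x|\ \ge\ \phi(b)\opt-bpk-(4+6b)\eta V .
\]
\end{lemma}
\begin{proof}
\emph{Total weight.} The update rule and Lemma~\ref{lem:overflow} give
\begin{equation}\label{eq:step}
(1+\eta)\,\Ex|x^{t+1}|\le\Ex|x^t|+\eta\,(\Ex D_t+\eta V)/p .
\end{equation}
Since $D_t\le B/e$, we have $(D_t+\eta V)/p\le B/p\le k/\eta^2$. As $|x^0|=k$, induction yields
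\begin{equation}\label{eq:mass}
\Ex|x^t|\le k/\eta^2\qquad\text{for all }t .
\end{equation}
Now subtract $(1+\eta)\Ex|x^t|$ from both sides of~\eqref{eq:step} and sum over $t<T$. The left side is at least $-(1+\eta)k$. Because $pk\le V$ and $T\ge2/\eta^2$, we obtain
\begin{equation}\label{eq:cost}
\frac1T\sum_{t<T}\Ex\big[p|x^t|-D_t\big]\le\eta V+\frac{(1+\eta)pk}{\eta T}\le2\eta V .
\end{equation}

\emph{The optimal sets.} Fix an optimal solution $S_1,\dots,S_k$ and let $U$ be the set of buckets it meets. Then $|U|\le V$. Counting colliding pairs of elements gives $\Ex|U|\ge\opt-\opt^2/(2B)\ge\opt-\eta V$.

Condition on the bucket assignment, and partition $U$ into possibly empty parts $U_i\subseteq S_i$. Fix $i$, and write $S=S_i$, $\sigma=|U_i|/p$ and $\mu_t=y^t(U_i)/p$. We claim that
\begin{equation}\label{eq:drift}
\Ex_t\ln\frac{x^{t+1}_S}{x^t_S}\ \ge\ \frac{\eta(\mu_t-\eta\sigma)}{1+\eta+\eta\sigma}-\eta .
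\end{equation}
The left side is always at least $-\ln(1+\eta)\ge-\eta$. If $x^t_S>1/\eta$, then $\mu_t\le e^{-1/\eta}\sigma\le\eta\sigma$, and \eqref{eq:drift} follows.

Otherwise the cap $3/\eta$ has no effect in this step. Let $X$ be the sum of $w^t_v$ over the buckets of $U_i$ that lie in no drawn set. Whether or not $S$ overflows, $g^t_S\ge\min\{X,2/\eta\}$. Since $\ln(1+z)\ge z/(1+z)$ and $\ln3>1$,
\[
\ln(1+\eta g^t_S)\ge\frac{\eta X}{1+\eta X}.
\]
Given $r^t$, the variable $X$ is Poisson with some mean $\mu\le\sigma$, and $\Ex_t\mu=\mu_t$. The Poisson identity $\Ex[Xf(X)]=\mu\,\Ex f(X+1)$ and Jensen's inequality give
\[
\Ex_t\Big[\frac{X}{1+\eta X}\,\Big|\,r^t\Big]
=\mu\,\Ex_t\Big[\frac1{1+\eta+\eta X}\,\Big|\,r^t\Big]
\ge\frac{\mu}{1+\eta+\eta\sigma}.
\]
Averaging over $r^t$ proves~\eqref{eq:drift}.

We always have $\ln(x^T_S/x^0_S)\le\Lambda\le\eta^2T$. Summing~\eqref{eq:drift} over $t$ therefore gives
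\[
\frac1T\sum_{t<T}\Ex\mu_t\le\eta\sigma+(1+\eta)(1+\eta+\eta\sigma)\le1+3\eta+3\eta\sigma .
\]
Multiply by $p$, sum over $i$, and remove the conditioning:
\begin{equation}\label{eq:dual}
\frac1T\sum_{t<T}\Ex\,y^t(U)\le(1+3\eta)pk+3\eta V\le pk+6\eta V .
\end{equation}

\emph{The value of the run.} Let $\hat F(x)=\sum_v\phi(x(v))$, where the sum is over buckets. Since $\phi$ is increasing and subadditive, $\hat F\le F$. By concavity, $\phi(z)+(z'-z)e^{-z}\ge\phi(z')$. Apply this with $z=x^t(v)$, taking $z'=b$ for $v\in U$ and $z'=0$ otherwise. We get
\[
\hat F(x^t)-D_t+b\,y^t(U)\ge\phi(b)|U| .
\]
Let $Z=\hat F(\bar x)-p|\bar x|$. By \eqref{eq:cost}, \eqref{eq:dual} and the concavity of $\hat F$,
\[
\Ex Z\ge z_0:=\phi(b)\opt-bpk-(3+6b)\eta V .
\]
We have $Z\le B$, and $B-z_0+\eta V\le B+bV+(4+6b)\eta V\le2B$. Markov's inequality for $B-Z$ now gives
\[
\Pr[Z\ge z_0-\eta V]\ge\frac{\eta V}{B-z_0+\eta V}\ge\frac{\eta^2}2 .
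\]
Finally, \eqref{eq:mass} implies $\Ex|P^t_a|\le3^{t-a}k/\eta^2$. There are at most $T^2$ pairs $(a,t)$, so the run is crowded with probability at most $T^2k/(\eta^2M)=\eta^2/4$.
\end{proof}

\begin{lemma}\label{lem:quality}
Let $K\ge1$ and $b=K/k\le1/(2\eta)$. With probability at least $1-1/N$, the output of Algorithm~\ref{alg:main} covers at least $\big(1-e^{-b}-(10+16b)\eta\big)\opt$ elements.
\end{lemma}
\begin{proof}
Take the guess with $\opt\le V<2\opt$. With probability at least $1-1/(2N)$, each of its $1/\eta$ prices has a run that satisfies the conclusion of Lemma~\ref{lem:run}. Assume this holds. By linear programming duality, the optimum in Step~2 equals
\[
\min_{q\ge0}\Big(qK+\max_i\big(F(\bar x_i)-q|\bar x_i|\big)\Big).
\]
For $q\ge V/k$, the zero vector shows that the expression is at least $bV\ge\phi(b)\opt$. For smaller $q$, some price $p$ satisfies $q\le p\le q+\eta V/k$. A successful run at this price shows that the expression is at least $\phi(b)\opt-(4+7b)\eta V$. By concavity, $F(x)$ is at least this large.

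One trial of Step~3 covers an element $v$ with probability $1-(1-x(v)/K)^K\ge\phi(x(v))$. So its expected coverage is at least $F(x)$. Its coverage never exceeds $\lceil b\rceil\opt\le(1+b)V$. By Markov's inequality, it covers at least $F(x)-(1+b)\eta V$ elements with probability at least $\eta/2$. All trials fail with probability at most $1/(2N)$. The total loss is $(5+8b)\eta V\le(10+16b)\eta\opt$.
\end{proof}

We turn to the implementation. A run is \emph{at time $a$} when $x^0,\dots,x^a$ are known. At that time we can compute $P^t_{a'}$, $Q^t_{a'}$, $O^t_{a'}$ and all sizes $|H^t_{a'}(S)|$ for every $a'\le a$ and $t\ge a'$. These are sums along edges, so they take $O(1)$ rounds and $O(NT^2)$ memory. We stop the run as soon as it is seen to be crowded.

Call $(S,t)$ \emph{live at time $a\le t$} if $|H^t_{a'}(S)|\le c_{t-a'}$ for all $a'\le a$. If the pair is not live, we already know that $g^t_S=2/\eta$.

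Consider a block of steps $I=\{a,\dots,a+R-1\}$, ignoring any steps beyond $T-1$. For $a'\le a$, define a directed graph $G(I,a')$ with vertex set $\bigcup_{t\in I}P^t_{a'}$. The \emph{record} of a vertex $S$ holds $x^{a'}_S$ and the sketches $H^t_{a'}(S)$ for those $t\in I$ such that $(S,t)$ is live at time $a'$. There is an arc from $S$ to every set appearing in these sketches. With $j=a+R-a'$, a run that has not been stopped satisfies
\begin{equation}\label{eq:size}
\#\text{vertices}\le R\,3^jM,\qquad
\text{out-degree}\le Rc_j,\qquad
\text{record size}=O(Rc_j).
\end{equation}
At time $a'$, the graph and its records can be built in $O(1)$ rounds by fetching edge lists.

\begin{lemma}\label{lem:block}
The following hold for the block $I$.
\begin{enumerate}
\item[(i)] If $a'\le a''\le a$, then $G(I,a'')$ is a subgraph of $G(I,a')$.
\item[(ii)] For a vertex $S$ of $G(I,a)$ and $a+i\in I$, the weight $x^{a+i}_S$ is determined by the records within distance $i$ from $S$.
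\item[(iii)] Suppose the run is at time $a$, and $x^t_S$ is known for all $t\in I$ and all vertices $S$ of $G(I,a)$. Then the block can be completed for all sets in $O(1)$ rounds.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:nest}, the vertex sets and sketches only shrink with time. So does the collection of live pairs. This gives (i).

For (ii), use induction on $i$ and let $t=a+i$. If $(S,t)$ is not live at time $a$, then $g^t_S=2/\eta$. Otherwise Lemma~\ref{lem:nest} produces $H^t_{a+1}(S),\dots,H^t_t(S)$ from the record of $S$ and the weights of its out-neighbors up to time $t$. These sketches determine $g^t_S$, and hence $x^{t+1}_S$.

For (iii), let $a\le a'\le t$ with $t\in I$. Both $P^t_{a'}$ and $Q^t_{a'}$ are contained in $P^t_a$, so the known weights determine them. Sums along edges then give $|H^t_{a'}(S)|$ and $X^t_S$ for every $S\in\mathcal F$. Each set now knows $g^t_S$ for all $t\in I$ and performs its updates.
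\end{proof}

Collecting the neighborhoods in (ii) by doubling would take $\log R$ rounds per block. We avoid this factor by starting several blocks early. The graph is denser then, but the radius is still small.

\begin{lemma}\label{lem:balls}
There is an absolute constant $C$ with the following property. Let $R=2^L$ and $W=\exp\big(C(R^2+R\ln(1/\eta))\big)\le\poly(N)$. Then a run can be executed in $O(L+\lceil T/R\rceil)$ rounds, with $O(N^\delta+W)$ memory per machine and $O(NT^2+MW)$ memory in total.
\end{lemma}
\begin{proof}
Let $I_h$ be the block that starts at step $hR$. We maintain the following invariant. At time $hR$, for each $0\le i\le L$, every vertex of $G(I_{h+i},hR)$ holds its \emph{ball} of radius $2^{L-i}$, that is, the list of vertices within that distance from it.

A radius can be doubled in $O(1)$ rounds: each vertex fetches the balls of the members of its ball. So $O(L+1)$ rounds establish the invariant at time $0$.

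Let $h\ge1$. For $i=L$, the balls are read from the records. For $i<L$, the graph $G(I_{h+i},hR)$ is a subgraph of $G(I_{h+i},(h-1)R)$, whose balls of radius $2^{L-i-1}$ are already known. Each remaining vertex fetches the new out-neighbor lists of the members of its old ball. From these it computes its ball of the same radius in the new graph. One doubling restores the invariant. All values of $i$ are handled in parallel.

For $i=0$ the radius is $R$. Each vertex fetches the records in its ball, and Lemma~\ref{lem:block}(ii) and (iii) complete $I_h$. Thus each block takes $O(1)$ rounds.

By~\eqref{eq:size}, the graph with index $i$ has out-degree at most $d_i=Rc_{(i+1)R}$. Its balls have at most $d_i^{\,2R/2^i}$ vertices. Since $(i+1)/2^i\le1$,
\[
\frac{2R}{2^i}\ln d_i
=O\Big(\frac R{2^i}\big((i+1)R+\ln(1/\eta)\big)\Big)
=O\big(R^2+R\ln(1/\eta)\big).
\]
A vertex fetches one ball or record for each member of a ball, so its memory is $\exp(O(R^2+R\ln(1/\eta)))$. The $L+1$ graphs have at most $R\,3^{(L+1)R}M=e^{O(R^2)}M$ vertices each. Both memory bounds follow for large enough $C$.
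\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mr}]
If $k\le\eps^{-2}$, run the greedy algorithm, using $O(1)$ rounds per chosen set. Otherwise use Algorithm~\ref{alg:main} with $K=k$ and $1/\eta=\lceil26/\eps\rceil$. Lemma~\ref{lem:quality} gives the ratio and the success probability. Moreover $\Gamma=O(n)$, so $\Gamma^\delta=O(s)$. This is the only use of $k>\eps^{-2}$.

There are $\poly(\eta^{-1}\log N)$ runs. The program in Step~2 has two constraints, so it has an optimum with at most two nonzero entries, and we try all pairs in parallel. Step~3 locates random points of $[0,K]$ among the prefix sums of $x$ and then counts covered elements. Both steps take $O(1)$ rounds. It remains to execute one run.

\emph{Case 1: $\Gamma\ge(n/s)^2\eta^{-24}$.} Use blocks of length $R=\lceil\Lambda/32\rceil$. Then $R^2486^R\le2000^R=O(\Gamma^{1/4})$ and $\Lambda^2=O(\Gamma^{1/4})$. By~\eqref{eq:size}, the records of $G(I,a)$ have total size
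\[
O(R^23^RMc_R)=O(R^2486^R\Lambda^2k\eta^{-11})
=O(n\,\Gamma^{-1/2}\eta^{-12})=O(s).
\]
One machine collects them, and Lemma~\ref{lem:block} completes the block in $O(1)$ rounds. There are $O(\eta^{-2})$ blocks, and the run uses $O(NT^2+n\eta^{-12})$ memory.

\emph{Case 2: $\Gamma<(n/s)^2\eta^{-24}$.} Since also $\Gamma=3n/(\eta k)$, we have $\Lambda=O(\log\rho+\log(1/\eta))$. Apply Lemma~\ref{lem:balls} with the largest power of two $R$ for which $W\le\Gamma^\delta$. If there is none, take $R=1$ and use Lemma~\ref{lem:block}(iii) alone. Either way,
\[
R=\Omega\big(\min\{\sqrt\Lambda,\ \Lambda/\ln(1/\eta)\}\big).
\]
The run takes $O(\eta^{-2}(\sqrt\Lambda+\ln(1/\eta)))$ rounds, which is within the stated bound. Its total memory is $O(NT^2+M\Gamma)$, and $M\Gamma=12T^2n/\eta^5$.
\end{proof}

For fixed $\eps$, allowing $\tilde O(N^{1+\delta})$ total memory lets us take $R=\Theta(\min\{T,\sqrt{\log N}\})$ in Case~2. The number of rounds is then $O(\log\log(4\rho)+\log\rho/\sqrt{\log N})$. For example, it is $O(\log\log n)$ for every $k$ when $s\ge n/2^{\sqrt{\log n}}$.

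The next two statements are proved in Appendix~\ref{app}. The first removes the dependence on $m$, under the assumptions made in~\cite{BEM}.

\begin{corollary}\label{cor:n}
Suppose the machines know $m$ and share a random hash function on the elements, and let $\eps\ge1/n$. Then Theorem~\ref{thm:mr} holds for all $s\ge n^\delta$, with success probability $1-O(1/n)$.
\end{corollary}

\begin{theorem}\label{thm:outliers}
Fix $\eps,\lambda\in(0,1)$. With probability at least $1-1/N$, one can find at most $\lceil(1+\eps)\ln(1/\lambda)\,k^*\rceil$ sets that cover at least $(1-\lambda)m$ elements, in $O(1+\sqrt{\log n})$ MapReduce rounds. The memory is $O(N^\delta)$ per machine and $\tilde O(N)$ in total.
\end{theorem}

\section{Algorithms for the Adaptive Model}\label{sec:ampc}
With adaptive reads, a machine need not collect a whole ball. It can follow each set in a sketch only until that set drops out. Many sets are then followed for a few steps, and few sets for many steps.

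\begin{theorem}\label{thm:ampc}
Let $\eps\in(0,1/2]$. There is an AMPC algorithm that finds a $(1-\frac1e-\eps)$-approximate solution to \problem{$k$-cover} with probability at least $1-1/N$, in $O(\eps^{-2}\log(1/\eps))$ rounds. It uses $O(N^\delta)$ memory per machine and $N\cdot\poly(\eps^{-1}\log N)$ memory in total.
\end{theorem}
\begin{proof}
We change only the execution of a block $I=\{a,\dots,a+R-1\}$ in the proof of Theorem~\ref{thm:mr}. Write the records of $G(I,a)$ to the table. For a vertex $S$, the procedure $\textsc{Eval}(S,i)$ computes $x^a_S,\dots,x^{a+i}_S$. For $i=0$ this is one read. With $t=a+i$, the call $\textsc{Eval}(S,i+1)$ does the following.
\begin{enumerate}
\item Call $\textsc{Eval}(S,i)$. If $(S,t)$ is not live at time $a$, set $g^t_S=2/\eta$ and go to Step~3. Otherwise read $H^t_a(S)$.
\item For $a'=a,\dots,t-1$, call $\textsc{Eval}(S',a'+1-a)$ for each set $S'$ in $H^t_{a'}(S)$, and form $H^t_{a'+1}(S)$. If its size exceeds $c_{t-a'-1}$, set $g^t_S=2/\eta$ and go to Step~3. If the loop finishes, compute $g^t_S$ from $H^t_t(S)$.
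\item Compute $x^{t+1}_S$ by the update rule.
\end{enumerate}
The procedure is correct by Lemma~\ref{lem:nest}.

Charge one unit for each call and one for each bucket or edge read. Let $q_i$ be the largest total charge of $\textsc{Eval}(\cdot,i)$. The reads and the working space are $O(q_i)$. The iteration with $a'=t-j$ makes at most $c_j$ calls, so $q_0=1$ and
\[
q_{i+1}\le1+q_i+c_i+\sum_{j=1}^ic_j\,q_{i+1-j}.
\]
Let $A=1000c_0$. Then $q_i\le A^i$ by induction, because
\[
\frac{q_{i+1}}{A^{i+1}}\le\frac{2+c_0}A+c_0\sum_{j\ge1}\Big(\frac{162}A\Big)^j\le0.003+0.324<1 .
\]

Take $R=\max\{1,\lfloor\delta\Lambda/(2\ln A)\rfloor\}$. If $R=1$, Lemma~\ref{lem:block}(iii) applies directly. Otherwise call $\textsc{Eval}(S,|I|-1)$ for all vertices $S$ in one round. Each call costs at most $A^R\le\Gamma^\delta=O(N^\delta)$. By~\eqref{eq:size}, the total cost is at most $R\,3^RMA^R\le MA^{2R}\le M\Gamma$. Lemma~\ref{lem:block}(iii) then completes the block. The number of blocks is $\lceil T/R\rceil=O(\eta^{-2}\ln A)=O(\eps^{-2}\log(1/\eps))$.
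\end{proof}

The proofs of Corollary~\ref{cor:n} and Theorem~\ref{thm:outliers} also apply to this implementation. So $n^\delta$ memory suffices under the assumptions of the corollary, and \problem{set cover with $\lambda$ outliers} takes $O(1)$ adaptive rounds.

\section{Dominating Set}
A vertex of a graph dominates itself and its neighbors. In \problem{$k$-dominating set} we choose $k$ vertices that dominate as many vertices as possible. The algorithms of~\cite{BEM} for this problem and its outlier version use memory near-linear in the number of vertices.

\begin{theorem}
Fix $\eps,\lambda,\delta\in(0,1)$, and let the input be a graph with $n$ vertices whose smallest dominating set has size $k^*$. With probability at least $1-1/n$, one can find
\begin{enumerate}
\item[(i)] a $(1-\frac1e-\eps)$-approximate solution to \problem{$k$-dominating set}, or
\item[(ii)] at most $\lceil(1+\eps)\ln(1/\lambda)\,k^*\rceil$ vertices that dominate at least $(1-\lambda)n$ vertices.
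\end{enumerate}
Each task takes $O(1+\sqrt{\log n})$ MapReduce rounds or $O(1)$ adaptive rounds, with $O(n^\delta)$ memory per machine and near-linear total memory.
\end{theorem}
\begin{proof}
As in~\cite{BEM}, take the closed neighborhoods as the sets. Then $n\le N\le2n^2$, and $N$ is linear in the size of the graph. Apply Theorems~\ref{thm:mr} and~\ref{thm:outliers}, or their adaptive versions, with $\delta/2$ in place of $\delta$.
\end{proof}

\section{Conclusions}
A nearly optimal ratio for \problem{$k$-cover} can be reached quickly without any machine that holds the list of sets or even the solution. For fixed $\eps$, memory $n^\delta$ is enough for $O(1)$ adaptive rounds and for $O(1+\sqrt{\log(n/k)})$ MapReduce rounds. We prove no lower bound, and we do not claim that the square root or the dependence on $\eps$ is optimal.

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Corollary~\ref{cor:n}]
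We use the element sampling of~\cite{BEM,MV}. A uniformly random family of $k$ sets covers each element with probability at least $k/n$, so $\opt\ge km/n$. Let $\gamma=\eps/3$. Use the hash function to keep each element with probability
\[
\pi=\min\Big\{1,\ \frac{9n\ln n}{\gamma^2m}\Big\}.
\]
Suppose $\pi<1$, and fix a family of $k$ sets. By the Chernoff bound, its sampled coverage differs from its mean by more than $\gamma\pi\opt$ with probability at most $2\exp(-\gamma^2\pi\opt/3)\le2n^{-3k}$. So with probability at least $1-2/n^2$, no such family deviates that much. A $(1-1/e-\gamma)$-approximate solution of the sample, padded to $k$ sets, is then $(1-1/e-3\gamma)$-approximate for the input.

For any value of $\pi$, the sample has $O(n\log n/\eps^2)$ elements with probability $1-O(1/n)$. Its size is therefore $O(n^5)$. The machines send each surviving edge to a random one of $\lceil\min\{N,n^5\}/s\rceil$ machines. By the Chernoff bound, all loads are $O(s)$ with probability $1-O(1/n)$. Now apply Theorem~\ref{thm:mr} to the sample, with accuracy $\gamma$ and with $\delta/5$ in place of $\delta$.
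\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outliers}]
Let $b_0=(1+\eps/3)\ln(1/\lambda)$, so that $e^{-b_0}<\lambda$. Choose a constant $\eta$, with $1/\eta$ an integer, such that $(26+16b_0)\eta\le\lambda-e^{-b_0}$.

For each value $k=\min\{n,\lfloor(1+\eps/3)^i\rfloor\}$ with $i\ge0$, run Algorithm~\ref{alg:main} with $K=\lceil b_0k\rceil$, all in parallel. Return the smallest output that covers at least $(1-\lambda)m$ elements. There are $O(\log n)$ values of $k$, and each has $\Gamma=O(n)$. So the round and memory bounds in the proof of Theorem~\ref{thm:mr} apply.

One of the values satisfies $k^*\le k\le(1+\eps/3)k^*$, and for it $\opt=m$. Here $b=K/k$ lies in $[b_0,b_0+1]$, so $b\le1/(2\eta)$. By Lemma~\ref{lem:quality}, with probability at least $1-1/N$ the output for this $k$ covers at least
\[
\big(1-e^{-b_0}-(26+16b_0)\eta\big)m\ge(1-\lambda)m
\]
elements. It has at most $\lceil(1+\eps/3)^2\ln(1/\lambda)k^*\rceil\le\lceil(1+\eps)\ln(1/\lambda)k^*\rceil$ sets.
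\end{proof}

\end{document}
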